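# On counting colourings and available colours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ have $n$ vertices and maximum degree $\Delta$. We ask how many colours are actually available at a vertex in a random $q$-colouring, and how many $q$-colourings there are. Both answers come from minimising $Z(x)^q/\prod_v x_v$ over $(0,1]^V$, where $Z$ is the multivariate independence polynomial. For every graph, the number of colourings is $e^{-n+o(n)}$ times the minimum when $q\ge\Delta+1$ and $q\to\infty$. The same holds for $q\ge(1+\epsilon)\Delta/\ln(\Delta/\gamma)$ if every neighbourhood has average degree at most $\gamma$, where $\gamma\ge1$ and $\Delta/\gamma\to\infty$. Suppose further that $q-\Delta\ge q^{2/3+\epsilon}$ in the first case, or $\gamma\ge\Delta^{2/3}$ in the second. Then, with probability $1-o(1)$, all but $o(n)$ vertices $v$ have $(1+o(1))/\lambda_v$ available colours, where $\lambda$ is the minimiser.

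**Keywords:** Counting Colourings, Local Uniformity, Hard-Core Model, Capacity

## 1 Introduction

Let $\sigma$ be a uniformly random proper $q$-colouring of a graph $G=(V,E)$ with $n$ vertices and maximum degree at most $\Delta$. Write $a(\sigma,v)$ for the number of colours that do not appear on $N(v)$. Many analyses of the Glauber dynamics rest on a lower bound for this quantity. Dyer and Frieze [6] obtained roughly $qe^{-\Delta/q}$ for graphs of large girth, and Hayes and Vigoda [11] did so for triangle-free graphs. Frieze and Vera [7] extended the bound to *$\gamma$-locally sparse* graphs, in which every neighbourhood induces average degree at most $\gamma$, for $\gamma\ll\Delta$. Hurley and Pirot [12] carried it below $\Delta$ colours.

The bound is tight for regular graphs without short cycles [10]. It is not tight for $K_{\Delta,\Delta}$, and it is false for $K_{\Delta+1}$. Recently Mizgerd [15], in proving rapid mixing for all $q\ge\Delta+2$, gave a lower bound for arbitrary graphs in terms of the number of edges in $N(v)$, with a constant factor loss. None of this identifies the value of $a(\sigma,v)$ in a given graph.

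The position is similar for the number $P(G,q)$ of proper $q$-colourings. Its exponential growth rate is known for regular graphs of large girth when $q\ge\Delta+1$ [1]. There are extremal bounds from above [19] and, for triangle-free graphs, from below [2]. Rapid mixing gives an approximation algorithm, but no formula. For even $q$ with $4\le q<\Delta$, approximate counting is NP-hard even on triangle-free graphs [8].

Here we determine both quantities asymptotically, graph by graph. For $x\in(0,\infty)^V$ let
$$Z(x)=\sum_{I\text{ independent}}\ \prod_{v\in I}x_v .$$
The *hard-core model* with fugacities $x$ picks an independent set $I$ with probability $\prod_{v\in I}x_v/Z(x)$. Define
$$\operatorname{Cap}(G,q)=\min_{x\in(0,1]^V}\frac{Z(x)^q}{\prod_{v\in V}x_v},$$
and let $\lambda$ be the minimiser, which is unique. If every $\lambda_v<1$, then $\lambda$ is the fugacity vector that occupies each vertex with probability exactly $1/q$.

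**Theorem 1.1** *There is an absolute constant $K$, and for each $0<\epsilon<1$ a constant $f_0$, such that*
$$P(G,q)=e^{-(1+\eta)n}\operatorname{Cap}(G,q),$$
*with the following bounds on $\eta$.*

*(a) If $q\ge\max\{\Delta+1,2\}$, then $|\eta|\le Kq^{-1/3}\ln q$.*

*(b) If $G$ is $\gamma$-locally sparse, $1\le\gamma\le\Delta/f_0$ and $(1+\epsilon)\Delta/\ln(\Delta/\gamma)\le q\le2\Delta$, then $|\eta|\le\gamma^{-1/3}(\Delta/\gamma)^{-\epsilon/6}$.*

**Theorem 1.2** *Let $0<\epsilon<1$ and let $q$ be sufficiently large in terms of $\epsilon$. Suppose that either $q-\Delta\ge q^{2/3+\epsilon}$, or the hypotheses of Theorem 1.1(b) hold with $\gamma\ge\Delta^{2/3}$. Then the expected number of vertices $v$ with*
$$|\lambda_v\,a(\sigma,v)-1|>q^{-\epsilon/20}$$
*is at most $q^{-\epsilon/20}n$.*

Neither theorem relates $n$ to $\Delta$. The range in Theorem 1.1(a) is best possible, because of $K_{\Delta+1}$. The range in (b) reaches, asymptotically, the best known bound on the chromatic number [12, 16]. For triangle-free graphs it begins at $(1+\epsilon)\Delta/\ln\Delta$.

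Theorem 1.2 concerns almost all vertices, rather than every vertex, and its range is smaller. Since $\gamma$ may always be increased, it still covers triangle-free graphs with $q\ge3(1+\epsilon)\Delta/\ln\Delta$. For any fixed $b>0$ it also covers $q\ge b\Delta$, once $\gamma/\Delta$ is small enough and $\Delta$ is large enough.

If $G$ is vertex-transitive then $\lambda$ is constant, so both answers can be read off from the ordinary independence polynomial. As a further application we obtain a sharp converse to the bound of Frieze and Vera. The average below is the probability that a step of the heat bath dynamics, in equilibrium, changes nothing.

**Corollary 1.3** *Fix $0<t<1$ and let $y>0$ solve $y=t(2-e^{-y})$. If $G$ is $\Delta$-regular, $\Delta\to\infty$ and $\Delta/q\to t$, then*
$$\frac1n\sum_{v\in V}\mathbf E\left(\frac1{a(\sigma,v)}\right)\ge\frac{y-o(1)}{\Delta},$$
*and $K_{\Delta,\Delta}$ attains this bound asymptotically.*

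The coupling argument of [7] needs $a(\sigma,v)>\Delta$ at every vertex with high probability. The corollary shows that this fails on every regular graph of large degree when $q/\Delta$ tends to a constant in $(1,\,2-1/e)$.

Theorem 1.1 is an analogue for colourings of the van der Waerden and Bregman inequalities, which together determine the growth rate of the number of Latin squares [14]. The notion of capacity is due to Gurvits [9]. His lower bound requires a stable polynomial, and $Z$ is in general not stable. Hard-core distributions with prescribed marginals were used for edge colouring by Kahn [13], and Yang [20] recently used a hard-core model hidden in random colourings to prove rapid mixing.

Our upper bound is a sequential argument in the spirit of Radhakrishnan [17]. The main step is the lower bound. It couples $q$ exact samples of the hard-core model so that they nearly partition $V$, and it needs no decay of correlations. Martingale analyses of a related kind occur in online edge colouring [3].

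## 2 Preliminaries

The function $Z(x)^q/\prod_vx_v$ tends to infinity on $(0,1]^V$ as any coordinate tends to $0$, so its minimum is attained. Its logarithm is strictly convex in the variables $\ln x_v$. Indeed, the Hessian is $q$ times the covariance matrix of the indicator vector of $I$, and the empty set and all singletons have positive probability.

The partial derivative of this logarithm with respect to $\ln x_v$ is $q\Pr(v\in I)-1$. Hence, at the minimiser over any box $(0,b]^V$,
$$\Pr(v\in I)\le 1/q,\qquad\text{with equality if }x_v<b.\tag{1}$$
We also use the identity
$$\Pr(v\in I)=\frac{x_v}{1+x_v}\Pr(I\cap N(v)=\emptyset),\tag{2}$$
which remains valid after conditioning on the states of any vertices other than $v$.

For $\ell\ge9$, call $(G,q)$ *$\ell$-slack* if

- **(S1)** $\lambda_v\le1/\ell$ for all $v\in V$;
- **(S2)** $P(G-U,q)\le P(G,q)$ for all $U\subseteq V$.

The empty graph has one colouring, so (S2) implies $P(G,q)\ge1$. By (S1) and (1), all marginals at $\lambda$ equal $1/q$, and then (2) gives $\ell\le q$.

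Sections 3, 4 and 5 prove the following three statements.

**Proposition 2.1** *If $(G,q)$ is $\ell$-slack, then*
$$-\frac{3\ln q}{\sqrt\ell}\ \le\ 1+\frac1n\ln\frac{P(G,q)}{\operatorname{Cap}(G,q)}\ \le\ \frac1\ell .$$

**Proposition 2.2** *If $(G,q)$ is $\ell$-slack and $0<\rho\le1$, then the expected number of vertices with $|\lambda_va(\sigma,v)-1|>\rho$ is at most*
$$384\,\rho^{-3}(\Delta+\ell)\,\ell^{-3/2}\,n\ln q .$$

**Lemma 2.3** *(i) If $\ell\ge9$ and $q\ge\Delta+\ell+1$, then $(G,q)$ is $\ell$-slack.*

*(ii) Under the hypotheses of Theorem 1.1(b), with $f_0$ large enough, $(G,q)$ is $\ell$-slack for $\ell=\gamma(\Delta/\gamma)^{\epsilon/2}$.*

We first deduce the theorems. Write $\mathbf H$ for entropy in natural units and $h$ for the binary entropy function, so that $h(p)\le p\ln(1/p)+p$.

**Proof of Theorem 1.1** In case (b) we have $\ln q\le1+(2/\epsilon)\ln\ell$. Thus $3\ell^{-1/2}\ln q\le\ell^{-1/3}$ when $f_0$ is large, and Proposition 2.1 gives the result.

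In case (a) put $\ell=\max\{9,\lceil q^{2/3}\rceil\}$ and $q'=q+\ell$. Then $(G,q')$ is $\ell$-slack, and Proposition 2.1 applies to it with error $O(q^{-1/3}\ln q)$. It suffices to show that replacing $q'$ by $q$ changes each of $\ln\operatorname{Cap}$ and $\ln P$ by at most
$$\theta=n(\ell/q')\ln(eq')=O(nq^{-1/3}\ln q).$$

Since $Z(x)\ge1$ and $x_v\le1$, we have
$$\operatorname{Cap}(G,q')^{q/q'}\le\operatorname{Cap}(G,q)\le\operatorname{Cap}(G,q').$$
Taking every $x_v=1/q'$ gives $\operatorname{Cap}(G,q')\le(eq')^n$. This deals with $\operatorname{Cap}$.

Clearly $P(G,q)\le P(G,q')$. Take a uniform $q'$-colouring and reveal, for each vertex, whether its colour exceeds $q$ and, if so, which colour it is. This information has entropy at most
$$n\bigl(h(\ell/q')+(\ell/q')\ln\ell\bigr)\le\theta.$$
What remains is a $q$-colouring of an induced subgraph. Every such colouring extends greedily to $G$, so there are at most $P(G,q)$ of them. Hence $\ln P(G,q')\le\theta+\ln P(G,q)$. □

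**Proof of Theorem 1.2** In the first case take $\ell=q-\Delta-1$, so that $(\Delta+\ell)\ell^{-3/2}=O(q^{-3\epsilon/2})$. In the second take $\ell$ from Lemma 2.3(ii) and put $f=\Delta/\gamma\le\Delta^{1/3}$. Then $\ell\le\Delta$ and
$$(\Delta+\ell)\ell^{-3/2}\le2\Delta^{-1/2}f^{3/2-3\epsilon/4}\le2\Delta^{-\epsilon/4}=O(q^{-\epsilon/4}).$$
In both cases, Proposition 2.2 with $\rho=q^{-\epsilon/20}$ gives the bound $O(nq^{-\epsilon/10}\ln q)$. □

## 3 Bounding the number of colourings

Suppose that $(G,q)$ is $\ell$-slack. Let $\nu$ be the hard-core distribution with fugacities $\lambda$, and let $I$ have law $\nu$. Fix any ordering of the vertices and identify $V$ with $\{1,\dots,n\}$. For $S\subseteq V$ write $S_{<v}=S\cap\{1,\dots,v-1\}$. For an independent set $S$, let
$$\pi_v(S)=\Pr(v\in I\mid I_{<v}=S_{<v}).$$
By (1) and (2),
$$0\le\pi_v(S)\le\lambda_v\le1/\ell,\qquad \mathbf E\,\pi_v(I)=1/q.\tag{3}$$

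### 3.1 The upper bound

For a proper colouring $\sigma$ put
$$p_{v,c}(\sigma)=\pi_v(\sigma^{-1}(c)),\qquad m_v(\sigma)=\sum_{c=1}^qp_{v,c}(\sigma).$$
These numbers depend only on the colours of the vertices before $v$, and $p_{v,\sigma(v)}>0$. Let $\phi(m)=m-1-\ln m\ge0$.

**Lemma 3.1**
$$\sum_\sigma\exp\Big\{\sum_v\phi(m_v(\sigma))\Big\}\le e^{-n+n/\ell}\operatorname{Cap}(G,q).$$

**Proof** Let $Q(\sigma)=\prod_vp_{v,\sigma(v)}/m_v$. This is the probability of obtaining $\sigma$ when each vertex $v$ in turn takes colour $c$ with probability $p_{v,c}/m_v$, the process stopping if $m_v=0$. So $\sum_\sigma Q(\sigma)\le1$.

The colour classes of $\sigma$ partition $V$. Therefore
$$\begin{aligned}
\frac1{\operatorname{Cap}(G,q)}=\prod_{c=1}^q\nu(\sigma^{-1}(c))
&=\prod_v\Big(p_{v,\sigma(v)}\prod_{c\ne\sigma(v)}(1-p_{v,c})\Big)\\
&\le Q(\sigma)\prod_vm_ve^{-m_v+1/\ell}\\
&=Q(\sigma)\,e^{-n+n/\ell}\exp\Big\{-\sum_v\phi(m_v)\Big\}.
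\end{aligned}$$
Rearrange and sum over $\sigma$. □

Since $\phi\ge0$, this proves the upper bound in Proposition 2.1.

### 3.2 The lower bound

We build sets $I^1,\dots,I^q$ and a map $\tau:V\to\{0,1,\dots,q\}$, one vertex at a time. The value $0$ means uncoloured. On reaching $v$, put
$$p_{v,c}=\pi_v(I^c_{<v}),\qquad m_v=\sum_cp_{v,c}.$$
Let $C_v$ be the longest initial segment of $\{1,\dots,q\}$ with $\sum_{c\in C_v}p_{v,c}\le1$. Then do the following.

1. For each $c\in C_v$, set $\tau(v)=c$ with probability $p_{v,c}$. With the remaining probability set $\tau(v)=0$. If $\tau(v)=c\ne0$, add $v$ to $I^c$.
2. For each $c\notin C_v$, add $v$ to $I^c$ with probability $p_{v,c}$. These choices are independent of one another and of step 1.

Given the whole past, $v$ joins $I^c$ with probability exactly $\pi_v(I^c_{<v})$. So each $I^c$ has law $\nu$. Since $\tau^{-1}(c)\subseteq I^c$, the map $\tau$ is a proper partial colouring.

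The sets $I^c$ are dependent, but sums over the colours have almost no more variance than they would under independence.

**Lemma 3.2** *For every real function $g$ on the independent sets of $G$,*
$$\operatorname{Var}\Big(\sum_{c=1}^qg(I^c)\Big)\le\frac{\ell}{\ell-1}\,q\operatorname{Var}(g(I)).$$

**Proof** The Doob martingale of $g(I)$ gives an identity, valid for every independent set $S$,
$$g(S)-\mathbf E g(I)=\sum_u\alpha_u(S)\bigl(1_{u\in S}-\pi_u(S)\bigr),\tag{4}$$
in which $\alpha_u(S)$ depends only on $S_{<u}$. Explicitly, $\alpha_u(S)$ is the difference between the conditional means of $g(I)$ given $u\in I$ and given $u\notin I$, when $I_{<u}=S_{<u}$. We take it to be $0$ if $\pi_u(S)=0$. Thus
$$\operatorname{Var}(g(I))=\sum_u\mathbf E\bigl(\alpha_u(I)^2\pi_u(I)(1-\pi_u(I))\bigr).\tag{5}$$

Apply (4) to each $I^c$ and add. This expresses $\sum_cg(I^c)-q\,\mathbf Eg(I)$ as the sum over $u$ of
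$$D_u=\sum_c\alpha_u(I^c)\bigl(1_{u\in I^c}-p_{u,c}\bigr).$$
The $D_u$ are martingale differences for the joint process.

Condition on everything before step $u$. At most one of the indicators with $c\in C_u$ is non-zero, so their weighted sum has second moment $\sum_{c\in C_u}\alpha_u(I^c)^2p_{u,c}$. The other indicators are independent of these and of each other. Hence
$$\mathbf E(D_u^2\mid\text{past})\le\sum_c\alpha_u(I^c)^2p_{u,c}\le\frac\ell{\ell-1}\sum_c\alpha_u(I^c)^2p_{u,c}(1-p_{u,c}).$$
Take expectations and sum over $u$. Each $I^c$ has law $\nu$, so (5) completes the proof. □

Now take $g=\pi_v$. By (3) we have $\mathbf E\,\pi_v(I)^2\le1/(q\ell)$, and so
$$\mathbf E\,m_v=1,\qquad\operatorname{Var}(m_v)\le\frac1{\ell-1}.$$
It follows that $\mathbf E(m_v-1)_+=\mathbf E(1-m_v)_+\le\frac12(\ell-1)^{-1/2}$.

Let $r_v=\sum_{c\notin C_v}p_{v,c}$. If $m_v\le1$, then $r_v=0$ and $v$ is left uncoloured with probability $1-m_v$. If $m_v>1$, then $\sum_{c\in C_v}p_{v,c}>1-1/\ell$. In that case $r_v\le m_v-1+1/\ell$, and $v$ is left uncoloured with probability at most $1/\ell$. With $\delta=\ell^{-1/2}$, and using $\ell\ge9$, we get
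$$\max\{\mathbf E\,r_v,\ \Pr(\tau(v)=0)\}\le\frac1{2\sqrt{\ell-1}}+\frac1\ell\le\delta.\tag{6}$$

It remains to estimate the entropy of $\tau$. All marginals of $\nu$ equal $1/q$, so
$$q\,\mathbf H(I)=q\ln Z(\lambda)-\sum_v\ln\lambda_v=\ln\operatorname{Cap}(G,q).$$
By the chain rule, $\mathbf H(I)=\sum_v\mathbf E\,h(\pi_v(I))$. The inequality $h(p)\le p\ln(1/p)+p$ now gives
$$\sum_v\mathbf E\sum_{c=1}^qp_{v,c}\ln\frac1{p_{v,c}}\ \ge\ \ln\operatorname{Cap}(G,q)-n.\tag{7}$$

The colours outside $C_v$ contribute at most $r_v\ln(q/r_v)$ to the inner sum. The function $r\ln(q/r)$ is concave, and is increasing for $r\le q/e$. By (6), this contribution has mean at most $\delta\ln(q/\delta)$. Conditioning on the whole past, rather than on the earlier values of $\tau$ alone, can only reduce entropy. Therefore
$$\mathbf H(\tau)\ge\sum_v\mathbf E\sum_{c\in C_v}p_{v,c}\ln\frac1{p_{v,c}}\ge\ln\operatorname{Cap}(G,q)-n-n\delta\ln(q/\delta).$$

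On the other hand, let $U=\tau^{-1}(0)$. By (6) and (S2),
$$\mathbf H(\tau)\le\mathbf H(U)+\mathbf E\ln P(G-U,q)\le n\delta\ln(e/\delta)+\ln P(G,q).$$
Combining the last two displays,
$$\ln P(G,q)\ge\ln\operatorname{Cap}(G,q)-n-n\delta\ln(eq\ell).$$
As $eq\ell\le q^3$, Proposition 2.1 follows. □

## 4 Estimating the number of available colours

**Proof of Proposition 2.2** Let $\sigma$ be uniform, and define $m_v=m_v(\sigma)$ as in Section 3.1. Divide the inequality of Lemma 3.1 by $P(G,q)$, and use Proposition 2.1 and Jensen's inequality. For every ordering of $V$ this gives
$$\mathbf E\sum_v\phi(m_v)\le\frac n\ell+\frac{3n\ln q}{\sqrt\ell}\le\frac{4n\ln q}{\sqrt\ell}.\tag{8}$$

Let $d_v$ be the number of neighbours of $v$ that come after it, and put $\beta_v=(d_v+1)/\ell$. We claim that
$$(1-\beta_v)\lambda_va(\sigma,v)\le m_v\le\lambda_va(\sigma,v)+\beta_v.\tag{9}$$
For the upper bound, $p_{v,c}\le\lambda_v$ always, and $p_{v,c}=0$ if $c$ appears on an earlier neighbour. At most $a(\sigma,v)+d_v$ colours appear on no earlier neighbour.

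For the lower bound, let $c$ be available at $v$, and condition on $I_{<v}=\sigma^{-1}(c)_{<v}$. No earlier neighbour of $v$ lies in $I$, and each later one does so with probability at most $1/\ell$. So (2) gives $p_{v,c}\ge\lambda_v(1-\beta_v)$, which proves (9).

Call $v$ *bad* if $|\lambda_va(\sigma,v)-1|>\rho$. This does not depend on the ordering. If $v$ is bad and $\beta_v\le\rho/4$, then (9) gives $|m_v-1|\ge\rho/2$, and hence $\phi(m_v)\ge\rho^2/12$.

We may assume $\rho\ell\ge4$, since otherwise the claimed bound exceeds $n$. Choose the ordering uniformly at random, independently of $\sigma$. Then $d_v+1$ is uniform on $\{1,\dots,\deg(v)+1\}$, so
$$\Pr(\beta_v\le\rho/4)\ge\frac{\rho\ell}{8(\Delta+\ell)}.$$
Averaging (8) over the ordering, we obtain
$$\frac{\rho^2}{12}\cdot\frac{\rho\ell}{8(\Delta+\ell)}\cdot\mathbf E|\{v:v\text{ is bad}\}|\le\frac{4n\ln q}{\sqrt\ell},$$
as required. □

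**Proof of Corollary 1.3** Let $\bar\lambda$ be the average of the $\lambda_v$. Since $t<1$, both $\lambda_v$ and $1/a(\sigma,v)$ are $O(1/\Delta)$, the former by Lemma 2.3(i). By Theorem 1.2, the average in the corollary is $\bar\lambda+o(1/\Delta)$.

To bound $\bar\lambda$ we adapt the occupancy argument of Davies, Jenssen, Perkins and Roberts [4] to unequal fugacities. Put
$$\Lambda_v=\sum_{u\in N(v)}\lambda_u,\qquad\psi(z)=\frac{1-e^{-z}}z=\int_0^1e^{-sz}\,ds .$$
Condition on $I\setminus N(v)$, and let $w_j$ be the conditional probability that $|I\cap N(v)|=j$. Each admissible set of size $j+1$ arises in $j+1$ ways by adding a vertex to an admissible set of size $j$. So $(j+1)w_{j+1}\le\Lambda_vw_j$, and $w_j\,j!/\Lambda_v^j$ is non-increasing in $j$.

Given that it is positive, $|I\cap N(v)|$ is therefore stochastically dominated by a Poisson variable with parameter $\Lambda_v$ conditioned to be positive. The latter has mean $1/\psi(\Lambda_v)$. Removing the conditioning gives
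$$\Pr(I\cap N(v)\ne\emptyset)\ge\psi(\Lambda_v)\,\mathbf E|I\cap N(v)|=\psi(\Lambda_v)\Delta/q .$$
By (2), the complementary probability is at least $1/(q\lambda_v)$. Hence
$$\frac1{\Delta\lambda_v}+\psi(\Lambda_v)\le\frac q\Delta .$$

The $\Lambda_v$ have average $\Delta\bar\lambda$, and both $1/z$ and $\psi(z)$ are convex. So $z=\Delta\bar\lambda$ satisfies $(2-e^{-z})/z\le q/\Delta$. The left side is strictly decreasing in $z$ and equals $1/t$ at $z=y$. Thus $\Delta\bar\lambda\ge y-o(1)$.

For $K_{\Delta,\Delta}$ the vector $\lambda$ is constant, and its value satisfies
$$\frac{\lambda(1+\lambda)^{\Delta-1}}{2(1+\lambda)^\Delta-1}=\frac1q.$$
Since $\lambda=O(1/\Delta)$, this gives $\Delta\lambda\to y$. □

## 5 Bounding the fugacities

We finish by proving Lemma 2.3.

**Proof of (i)** Greedy extension gives (S2). By (1) and (2), at the minimiser $\lambda$,
$$\frac1q\ge\frac{\lambda_v}{1+\lambda_v}\Big(1-\frac\Delta q\Big).$$
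So $\lambda_v\le1/(q-\Delta-1)\le1/\ell$. □

**Proof of (ii)** As in [7], we set aside the neighbours of $v$ that have high degree inside $N(v)$ and apply a convexity inequality to the rest. The argument for (S1) is a form of the local occupancy method [5]. Property (S2) is essentially due to Hurley and Pirot [12], who use the counting method of Rosenfeld [18]. We include a proof because we need the statement for all induced subgraphs.

Put
$$f=\Delta/\gamma,\qquad t=\Delta/q\le\frac{\ln f}{1+\epsilon},\qquad\ell=\gamma f^{\epsilon/2},\qquad D=\gamma f^{\epsilon/8}.$$
Each $o(1)$ below tends to $0$ as $f\to\infty$, at a rate depending only on $\epsilon$. Given $v$, let $B$ be the set of vertices of degree greater than $D$ in $G[N(v)]$, and let $R=N(v)\setminus B$. Local sparsity gives $|B|\le\Delta f^{-\epsilon/8}$, so $|B|/q=o(1)$.

Suppose that $\mathcal E$ is an event with $\Pr(\mathcal E)=1-o(1)$, and that $Y\ge0$ has $\mathbf EY\le(1+o(1))t$. By Jensen's inequality, for large $f$,
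$$q\,\mathbf E(1_{\mathcal E}e^{-Y})\ge q\Pr(\mathcal E)\,e^{-\mathbf EY/\Pr(\mathcal E)}\ge\gamma f^{\epsilon/(1+\epsilon)-o(1)}\ge3\ell.\tag{10}$$
We use this twice.

*Property (S1).* Let $x$ minimise $Z(x)^q/\prod_vx_v$ over $(0,1/\ell]^V$, and let $I$ be hard-core with fugacities $x$. By (1), all marginals are at most $1/q$. Fix $v$. The event $\mathcal E=\{I\cap B=\emptyset\}$ has probability $1-o(1)$.

Condition on $I\setminus R$, which determines $\mathcal E$. Let $R'$ consist of the vertices of $R$ with no neighbour in $I\setminus R$, and put $Y=\sum_{u\in R'}x_u$. Then $I\cap R$ is hard-core on $G[R']$. It is therefore empty with conditional probability at least $\prod_{u\in R'}(1+x_u)^{-1}\ge e^{-Y}$.

Each $u\in R'$ has at most $D$ neighbours in $R'$. By (2), it is occupied with conditional probability at least $x_u(1-(D+1)/\ell)$. Consequently
$$\mathbf EY\le(1+o(1))\,\mathbf E|I\cap R|\le(1+o(1))t.$$
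Now (10) gives $\Pr(I\cap N(v)=\emptyset)\ge3\ell/q$. By (1) and (2), $x_v/(1+x_v)\le1/(3\ell)$, and so $x_v<1/\ell$.

This holds for every $v$, so $x$ is an interior minimiser. By convexity it is the global minimiser $\lambda$, which proves (S1).

*Property (S2).* We show by induction on $|V(F)|$ that
$$P(F,q)\ge\ell\,P(F-v,q)\tag{11}$$
for every induced subgraph $F$ of $G$ and every vertex $v$ of $F$. By induction $F-v$ is colourable. Let $\sigma$ be a uniform colouring of it, put $N=N(v)\cap V(F)$, and replace $B$ and $R$ by their intersections with $N$. By symmetry of the colours,
$$\frac{P(F,q)}{P(F-v,q)}=q\Pr(1\notin\sigma(N)).$$

For $u\in R$, let $L(u)$ be the set of colours absent from the neighbours of $u$ in $F-v-N$. Call $u$ *short* if $|L(u)|<\gamma f^{\epsilon/4}$. The set $L(u)$ is determined by the colouring of $F-v-u$, and it contains $\sigma(u)$. So the induction hypothesis gives
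$$\Pr(u\text{ is short})\le\gamma f^{\epsilon/4}\,\frac{P(F-v-u,q)}{P(F-v,q)}\le f^{-\epsilon/4}.$$
Let $\mathcal E$ be the event that colour $1$ appears neither on $B$ nor on a short vertex. Shortness is invariant under permutations of the colours, so
$$\Pr(\mathcal E)\ge1-t(f^{-\epsilon/8}+f^{-\epsilon/4})=1-o(1).$$

Reveal the colours outside $N$. This determines the lists and the set $R'$ of vertices of $R$ that are not short. Next reveal the colours on $N\setminus R'$, which determines $\mathcal E$. Finally reveal the colours on $R'$ one at a time.

Given all other colours, a vertex $u\in R'$ is uniform on a subset of $L(u)$ of size at least $|L(u)|-D$. Whatever has been revealed before it, $u$ therefore takes colour $1$ with probability at most $1_{1\in L(u)}/(|L(u)|-D)$. Using $1-1/k\ge e^{-1/(k-1)}$ for $k>1$, we obtain
$$\Pr(1\notin\sigma(N))\ge\mathbf E(1_{\mathcal E}e^{-Y}),\qquad Y=\sum_{u\in R'}\frac{1_{1\in L(u)}}{|L(u)|-D-1}.$$
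By symmetry once more,
$$\mathbf EY=\frac1q\,\mathbf E\sum_{u\in R'}\frac{|L(u)|}{|L(u)|-D-1}\le(1+o(1))t.$$
Thus (10) proves (11). Adding the vertices of $U$ to $G-U$ one at a time gives (S2). □
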